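# Non-Stochastic Bases of Bonds Force a Quadratic Interest Rate in Mean Reverting Gaussian Economies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tenney's solution of the dynamic portfolio problem extends to bonds if they can be combined, with weights that depend only on time, into portfolios whose volatility depends only on time. We determine when this can be done. The state is a mean reverting Gaussian diffusion of any dimension $k$, with constant coefficients and non-singular covariance. The interest rate is any continuous function of the state whose negative part grows at most linearly. If a fixed finite set of zero coupon bonds contains even one such portfolio throughout an interval of dates, then the interest rate is a polynomial of degree at most two. It follows that the only separable term structures over such a state are the quadratic ones, whatever functions of the state are allowed as factors. For quadratic rates, a full basis of such portfolios exists exactly under a rank condition. The condition holds for generic parameters, and then $k(k+3)/2$ bonds are necessary and sufficient for almost every choice of maturities.

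Classification codes from Journal of Economic Literature: C61, E43, G11, G12.

Key words: basis transformation, separable term structure, maximal degree problem, multivariate quadratic interest rate model, analytic continuation.

&nbsp;

We consider the bond market generated by a Gaussian state vector when the form of the interest rate is left open. We ask for which interest rates the bonds can be repackaged, without looking at the state, into assets whose volatility does not depend on the state. We answer this for a mean reverting state with constant coefficients and non-singular covariance, and a continuous interest rate whose negative part grows at most linearly.

The question comes from Tenney [18]. He solves the power utility problem for assets with time-dependent volatility. Bonds in the quadratic model of Beaglehole and Tenney [1] are not assets of this kind, and he brings them in through what he calls a non-stochastic basis transformation. His Theorem 3 takes the existence of the transformation as a hypothesis, and he suggests that the device reaches well beyond the quadratic model. We show that for bonds, in the setting above, it does not reach beyond that model, and that within the model it exists for generic parameters.

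The closest earlier work is that of Filipović [9] on separable term structures, in which the forward curve is a finite sum $\sum_i g_i(\tau)\phi_i(Y)$. He takes the $\phi_i$ to be polynomials and shows, under non-degeneracy conditions, that their degree is at most two. His state is a general diffusion, so his theorem is not contained in ours. For our Gaussian state we remove both of his structural assumptions. Nothing is assumed to be polynomial, and separability of the whole curve is replaced by one linear relation among finitely many bonds as they age.

Other classifications start from different hypotheses. Duffie and Kan [7] take yields to be affine in the state. Björk and Svensson [2] and Filipović and Teichmann [10] require a finite dimensional realization for an open set of initial curves. Celary, Eksi-Altay, Filipović and Krühner [5] study affine spaces of discount curves, which concerns linear relations among prices rather than among their logarithms. These results do not decide whether the yields of a given non-linear model, such as that of Black [3] or of Black and Karasinski [4], satisfy linear relations.

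Our method is to continue bond prices to complex states and show that they have no zeros. The passage from a zero-free entire function to a Gaussian is familiar from Hudson [12]. The contour deformation in Appendix A adapts that of Strohmaier and Waters [17]; see also Ervedoza and Tendani-Soler [8]. Appendix B adapts the analyticity estimates of Friedman [11], the continuation principle of Zerner [19], and the Cauchy–Kowalevski method in scales of spaces [16]. The new element is that a relation among bonds prevents the zeros of the price from moving with maturity, and that this feeds back into the regularity of the interest rate.

## 1 Economic Framework

Under the pricing measure the $k\times1$ state vector follows
$$dY=(b+AY)\,dt+S\,dw .$$
This is the information structure of [18] with constant coefficients and risk premia linear in $Y$. A prime denotes transposition, without complex conjugation. We make two assumptions throughout.

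1. The eigenvalues of $A$ have negative real parts, and $SS'$ is non-singular.
2. The interest rate $r:\mathbb R^k\to\mathbb R$ is continuous, and $r(y)\ge -C(1+|y|)$ for some $C$.

We call $r$ *quadratic* if it is a polynomial of degree at most two. The zero coupon bond price and its logarithm are
$$B(\tau,y)=E_y\exp\Big(-\int_0^\tau r(Y_s)\,ds\Big),\qquad u=\log B .$$
By an affine change of the state we take $b=0$ and $SS'=2I$. Then
$$B_\tau=\Delta B+(Ay)'\nabla B-rB,\qquad B(0,y)=1, \tag{1}$$
$$u_\tau=\Delta u+\nabla u'\nabla u+(Ay)'\nabla u-r . \tag{2}$$

Consider bonds with maturity dates $T_1<\dots<T_N$. At a date $t<T_1$, a portfolio holds the weights $a_1,\dots,a_N$ in these bonds and the remainder in short term lending. The weights may depend on $t$ but not on the state. The random part of the return is $L(Y_t)'S\,dw$, where
$$L(y)=\sum_j a_j\nabla u(T_j-t,y).$$
We call $L$ the *loading* of the portfolio.

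Let $\mathcal E\subset\mathbb R^k$ be the span of all the vectors $\nabla u(\tau,y)$. A *non-stochastic basis* at date $t$ is a set of portfolios whose loadings are independent of $y$ and form a basis of $\mathcal E$. The bonds *admit a non-stochastic basis* if there is one at every date of some open interval before $T_1$. This is the transformation of Section 3 of [18] for a market of bonds, required only on an interval of dates.

Adding a constant to $r$ does not change any loading. We fix this constant as in Theorem 5 of Appendix A.

## 2 Solving for the Interest Rate from One Portfolio

We now show that one portfolio, rather than a whole basis, already determines the form of the interest rate. We allow its loading to be any polynomial. The result therefore also covers the case in which the state dependence of the bonds is offset by equities with polynomial volatilities.

We need two kinds of complex domain. A *half strip* is a set
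$$\Omega=\{\tau:\ \operatorname{Re}\tau>2t_0,\ |\operatorname{Im}\tau|<\epsilon_0\},\qquad t_0>0,\quad 0<\epsilon_0\le\min(\alpha t_0,1),$$
with $\alpha$ as in Theorem 5. For $R\ge1$, $0<H\le R/8$ and $z=x+i\eta\in\mathbb C^k$, we put
$$\rho(z)=|\eta|+\frac{|x|^2}{8R},\qquad D_H=\{\rho<H\},\qquad d=H-\rho .$$
The set $D_H$ is convex and lies in $\{|x|<R,\ |\eta|<R/8\}$. The proof uses Theorems 5, 6 and 7, which are proved independently in the appendices.

**Theorem 1** *Under assumptions 1 and 2, fix $T_1<\dots<T_N$ and an integer $m\ge2$. Consider the dates $t<T_1$ at which some non-zero weight vector has a loading that is a polynomial in $y$ of degree less than $m$. If these dates have an accumulation point in $(-\infty,T_1)$, then $r$ is quadratic.*

Proof.

*Step 1. Two identities.* Let $\mathcal P_m$ be the polynomials of degree at most $m$. Finitely many functions are linearly dependent exactly when all determinants of their values at points vanish. Since $u$ is analytic in $\tau>0$, the hypothesis extends to all dates before $T_1$. So there are numbers $0=\tau_0<\dots<\tau_J$ such that the functions $u(\tau+\tau_j,\cdot)$, $0\le j\le J$, are dependent modulo $\mathcal P_m$ for every $\tau>0$. We take $J$ minimal. If $J=0$ we go directly to Step 7.

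Let $e_1(\tau,\cdot),\dots,e_n(\tau,\cdot)$ be the functions $u(\tau+\tau_j,\cdot)$, $1\le j\le J$, followed by a basis of $\mathcal P_m$. For real points $y_1,\dots,y_n$, the determinant $\delta(\tau)=\det(e_j(\tau,y_i))$ is analytic for $\tau>-\tau_1$. By the minimality of $J$, it is not identically zero for some choice of points. We choose the points so that its order of vanishing at $\tau=0$ is least. Let $\delta_i(\tau,y)$ be the determinant with $y_i$ replaced by $y$. Cramer's rule gives
$$\delta(\tau)\,u(\tau,y)=\sum_i u(\tau,y_i)\,\delta_i(\tau,y),\qquad \tau>0. \tag{3}$$

By the choice of points, each $\delta_i(\tau,y)/\delta(\tau)$ is analytic at $\tau=0$. We divide (3) by $\tau\delta(\tau)$ and let $\tau\downarrow0$. Since $u/\tau\to-r$, l'Hôpital's rule gives
$$r(y)=P(y)+\Lambda u(\cdot,y). \tag{4}$$
Here $P\in\mathcal P_m$, and $\Lambda f$ is a fixed finite linear combination of values and derivatives of $f$ at $\tau_1,\dots,\tau_J$.

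We fix a half strip $\Omega$ with $t_0=\tau_1/4$, so thin that $B(\tau,y)\ne0$ on $\Omega$ for $y=0,y_1,\dots,y_n$. This is possible by Theorem 5(c) and the positivity of $B$ for real $\tau$. Differentiating (3) in $y$ gives
$$\delta(\tau)\frac{\nabla B}{B}(\tau,y)=\sum_{j=1}^J c_j(\tau)\frac{\nabla B}{B}(\tau+\tau_j,y)+\nabla P_\tau(y), \tag{5}$$
where $\delta$, the $c_j$ and the coefficients of $P_\tau\in\mathcal P_m$ are holomorphic on $\Omega$. Below, $U$ denotes a union of small closed discs in $\Omega$, of equal radius, centred at $\tau_1,\dots,\tau_J$. Cauchy's estimate gives $|\Lambda f|\le C\sup_U|f|$.

*Step 2. The interest rate is real analytic.* Suppose $B$ is holomorphic in $\tau$ with values in $C^l_{\rm loc}$, as it is for $l=1$. Then $r\in C^l$ by (4). Interior elliptic estimates for $\Delta B+(Ay)'\nabla B=B_\tau+rB$ show that $B$ is holomorphic with values in $C^{l+1}_{\rm loc}$. Hence $B$ is smooth. On any ball of states, $B$ has no zeros for $\tau$ near $U$ if the discs are small, and (2) and (4) give
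$$\Delta u=u_\tau-\nabla u'\nabla u-(Ay)'\nabla u+\Lambda u+P . \tag{6}$$
By Theorem 7(a) and (4), $r$ is real analytic.

*Step 3. If $r$ extends holomorphically to $D_H$, then $B$ has no zeros on $\Omega\times D_H$.* By Theorem 6(a), $B$ is holomorphic on this set. By Theorem 6(c), applied with smaller values of $H$, it is bounded on $\Omega\times F$ for each compact $F\subset D_H$. Vitali's theorem and Theorem 5(c) show that, as $\operatorname{Re}\tau\to\infty$, the function $B(\tau,\cdot)$ converges on $D_H$ to a holomorphic function $\varphi\not\equiv0$. Also $B(\tau,\cdot)\not\equiv0$ for each $\tau\in\Omega$, since $B(\tau,0)\neq0$. After denominators are cleared, (5) holds on $\Omega\times D_H$.

Suppose $B(\tau,z)=0$ and $\delta(\tau)\ne0$. The logarithmic gradient of $B(\tau,\cdot)$ is unbounded near $z$, so (5) forces $B(\tau+\tau_j,z)=0$ for some $j\ge1$. Let $Z$ be the countable set of $\tau\in\Omega$ such that $\delta(\tau+\sum_j n_j\tau_j)=0$ for some integers $n_j\ge0$. If $\tau\notin Z$, the argument can be repeated indefinitely, and in the limit $\varphi(z)=0$.

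Now suppose $B(\tau_*,z_*)=0$. Since $B(\cdot,z_*)\not\equiv0$ by Theorem 6(a), Rouché's theorem shows that $B(\cdot,z)$ has a zero in $\Omega$ for every $z$ near $z_*$. A neighborhood of $z_*$ is then covered by the zero sets of $\varphi$ and of the functions $B(\tau,\cdot)$, $\tau\in Z$. These are countably many null sets, which is a contradiction.

Since $\Omega\times D_H$ is convex, $u$ extends holomorphically to it, and (4) and (6) hold there.

*Step 4. If $r$ extends holomorphically to $D_H$, then $d^{3/2}|r|$ is bounded.* In this step constants may depend on $R$. We shrink $U$ so that $u$ is bounded for $\tau\in U$ and real $|x|\le R$. For $H_1<H$ put $d_1=H_1-\rho$ and
$$K_1=R^4+\sup_{D_{H_1}}d_1^2|r|<\infty .$$

Take $z=x+i\eta\in D_{H_1}$ with $\eta\ne0$, and let $\ell=|\eta|+d_1(z)/2$. On the rhombus $|\operatorname{Im}\lambda|+|\operatorname{Re}\lambda|/2<\ell$ we have
$$\rho\big(x+\lambda\eta/|\eta|\big)\le|\operatorname{Im}\lambda|+\frac{|\operatorname{Re}\lambda|}{2}+\frac{|x|^2}{8R}<\rho(z)+\frac{d_1(z)}2 .$$
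By Theorem 6(c), for $\tau\in U$ the function $f(\lambda)=u(\tau,x+\lambda\eta/|\eta|)$ satisfies $\operatorname{Re}f\le C\sqrt{K_1}\log(2R/d_1(z))$ on the rhombus. Also $|f(0)|\le C$.

The angle of the rhombus at $i\ell$ is $2\arctan2$. A conformal map onto the unit disc that fixes $0$ therefore sends $i\theta\ell$, $0\le\theta<1$, to a point whose distance from the circle is at least $c(1-\theta)^\kappa$, where
$$\kappa=\frac{\pi}{2\arctan 2}<\frac32 .$$
At $\lambda=i|\eta|$ we have $1-\theta\ge d_1(z)/R$. The Borel–Carathéodory inequality gives $|u(\tau,z)|\le C\sqrt{K_1}\,d_1(z)^{-3/2}$, and this also holds when $\eta=0$. By (4),
$$|r|\le C\sqrt{K_1}\,d_1^{-3/2}\quad\text{on }D_{H_1},$$
with $C$ independent of $H_1$. Thus $K_1\le R^4+C\sqrt{K_1}$, so $K_1$ stays bounded as $H_1\uparrow H$. The claim follows.

*Step 5. The interest rate is entire.* Fix $R$. By Step 2, $r$ extends to $D_H$ for small $H$. Let $H$ be the largest value in $(0,R/8]$ for which it extends, and suppose $H<R/8$.

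Let $z_0=x_0+i\eta_0\in\partial D_H$ with $\eta_0\ne0$. By Step 4 and Theorem 6(b), as $z\to z_0$ the function $B(\cdot,z)$ converges locally uniformly on $\Omega$ to a limit that is not identically zero. By Step 3 and Hurwitz's theorem, the limit has no zeros. The part of $D_H$ near $z_0$ is connected, so $u(\cdot,z)$ converges uniformly on $U$. Moreover
$$\rho(z_0+z)=H+\operatorname{Re}(\nu'z)+o(|z|),\qquad \nu=\frac{x_0}{4R}-\frac{i\eta_0}{|\eta_0|},$$
and $\operatorname{Re}(\nu'\nu)=|x_0|^2/(16R^2)-1<0$. By Theorem 7(b) and (4), $r$ extends to a ball centred at $z_0$. At real boundary points the same is true by Step 2.

If two of these balls intersect, their intersection meets the convex set $D_H$, so the extensions agree. Hence $r$ extends to a neighborhood of $\overline{D_H}$, contrary to the choice of $H$. Thus $r$ extends to $D_{R/8}$. This set equals $R\mathcal D$, where $\mathcal D=\{|\eta|+|x|^2/8<1/8\}$. Since $R$ is arbitrary, $r$ is entire.

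*Step 6. Growth.* Constants are now independent of $R$, and $U$ is fixed. Put $M(R)=R^m+\sup_{R\mathcal D}|r|$. Let $1\le R<R_1\le2R$ and $R_2=(R+R_1)/2$. We apply Theorem 6(c) on $R_1\mathcal D$ with $K=R_1^2M(R_1)$. By convexity of $\rho$ we have $d\ge(R_1-R)/16$ on $R_2\mathcal D$. So on $U\times R_2\mathcal D$,
$$\operatorname{Re}u\le N_0:=CR\sqrt{M(R_1)}\,\log\frac{32R}{R_1-R}.$$

For $z\in\mathcal D$ and $0\le\theta<1$, the set $\mathcal D$ contains a ball of radius $c(1-\theta)$ about $\theta z$. A holomorphic function $f$ on $\mathcal D$ with $\operatorname{Re}f\ge0$ therefore satisfies $|\nabla f(\theta z)|\le C|f(\theta z)|/(1-\theta)$, and so $|f(\theta z)|\le|f(0)|(1-\theta)^{-C}$. We apply this to $f(z)=N_0-u(\tau,R_2z)$ with $\theta=R/R_2$. For some fixed $\beta$,
$$|u|\le C\Big(\frac R{R_1-R}\Big)^{\beta}R\sqrt{M(R_1)}\quad\text{on }U\times R\mathcal D. \tag{7}$$
Since $m\ge2$ and $M(R_1)\ge R^m$, (4) now gives
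$$M(R)\le C\Big(\frac R{R_1-R}\Big)^{\beta}R^{m/2}\sqrt{M(R_1)}.$$

The numbers $x_l=M((2-2^{-l})R)/R^m$ form a bounded sequence with $x_l\le C2^{\beta l}\sqrt{x_{l+1}}$. Hence $x_0\le\prod_{l\ge0}(C2^{\beta l})^{2^{-l}}$, which says that $M(R)\le CR^m$. By (7) and Liouville's theorem, $u(\tau,\cdot)\in\mathcal P_m$ for $\tau\in U$. By analyticity this holds for all $\tau>0$.

*Step 7. The degree.* We finish with a degree count of the kind used in [9]. Let $l\le m$ be the largest degree of $u(\tau,\cdot)$ for real $\tau>0$. Then $u_\tau$ and $r=-\lim u/\tau$ have degree at most $l$. By (2), so does $|\nabla u|^2$. If $l\ge1$, this polynomial has degree $2l-2$ for some $\tau$. Hence $l\le2$.

QED.

The degree two cannot be lowered. If $r$ is quadratic, so is each $u(\tau,\cdot)$. Any set of more than $k(k+1)/2$ bonds then has, at every date, a non-zero weight vector that cancels the quadratic terms.

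We next restate the result for the yields $-u(\tau,y)/\tau$.

**Theorem 2** *Under assumptions 1 and 2, suppose $r$ is not quadratic. For every $N$ and almost every $(\tau_1,\dots,\tau_N)\in(0,\infty)^N$, no non-zero linear combination of the yields with these maturities is a polynomial in the state. Consequently, a model satisfying assumptions 1 and 2 is separable, meaning that the functions $u(\tau,\cdot)$ span a finite dimensional space, if and only if $r$ is quadratic.*

Proof.

For fixed $m$, the vectors $(\tau_j)$ for which the $u(\tau_j,\cdot)$ are dependent modulo $\mathcal P_m$ form a closed subset of $(0,\infty)^N$. By Theorem 1, this set meets each line $(T_1-t,\dots,T_N-t)$ with distinct $T_j$ in a countable set. It is null by Fubini's theorem, and so is the union over $m$. In particular the span is infinite dimensional. If $r$ is quadratic, the span lies in $\mathcal P_2$.

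QED.

The theorem applies to the shadow rate $r=\max(c+q'y,0)$ of [3] and to the lognormal rate $r=e^{c+q'y}$ of [4], for $q\ne0$. In these models no finite number of linear factors reproduces the yield curve exactly. For almost all maturities the state is not a linear combination of yields, as it is in the affine models of [7] and [13].

## 3 Existence of Basis Transformations

By Theorem 1 we need only look for a basis when
$$r=c+q'y+y'Qy,$$
with $Q$ symmetric. Assumption 2 makes $Q$ positive semidefinite. Our coordinates are centred at the long run mean under the pricing measure, so $q$ is the gradient of $r$ at that mean. By [1], or Theorem 4 of [18], $u=y'\Gamma y+\gamma'y+\zeta$, where
$$\Gamma_\tau=4\Gamma^2+A'\Gamma+\Gamma A-Q,\qquad \gamma_\tau=(A'+4\Gamma)\gamma-q,\qquad \Gamma(0)=0,\quad\gamma(0)=0. \tag{8}$$
We define three dimensions:
$$n=\dim\operatorname{span}_{\tau>0}\,(\Gamma(\tau),\gamma(\tau)),\qquad g=\dim\operatorname{span}_{\tau>0}\,\Gamma(\tau),\qquad e=\dim\mathcal E .$$

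**Theorem 3** *Under assumptions 1 and 2, let $r$ be non-constant. Some finite set of bonds admits a non-stochastic basis if and only if $r$ is quadratic and $n=g+e$. In that case, for almost every choice of $N$ maturity dates, the bonds admit a basis if and only if $N\ge n$, and the basis then exists at all dates before the first maturity outside a discrete set.*

Proof.

Since $r$ is not constant, $e\ge1$. A basis therefore contains a non-zero weight vector, and $r$ is quadratic by Theorem 1.

For quadratic $r$, a loading is independent of $y$ exactly when $\sum_ja_j\Gamma(T_j-t)=0$, and it then equals $\sum_ja_j\gamma(T_j-t)$. The constant loadings obtainable from all maturities thus form a subspace of $\mathcal E$ of dimension $n-g$. A basis requires $n-g=e$.

Conversely, let $n-g=e$. The minors of the families $(\Gamma(T_j),\gamma(T_j))_{j\le N}$ and $(\Gamma(T_j))_{j\le N}$ are analytic in the maturity dates. For almost every choice of dates, the two families therefore have their largest possible ranks, $\min(N,n)$ and $\min(N,g)$. By analyticity in $t$, the same ranks hold with $T_j-t$ in place of $T_j$, outside a discrete set of $t$. At such a date the constant loadings form a space of dimension $\min(N,n)-\min(N,g)$. This equals $e$ exactly when $N\ge n$.

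QED.

### 3.1 The Generic Multivariate Quadratic Interest Rate Model

A quadratic model is affine in the enlarged state $(Y,YY')$; see Cheng and Scaillet [6]. The enlarged state has $n_*=k(k+3)/2$ components. We now check that the bonds generically separate all of them.

**Theorem 4** *Let $\Phi(A,Q,q)$ be the determinant formed from the first $n_*$ derivatives of $(\Gamma,\gamma)$ at $\tau=0$. It is a polynomial that is not identically zero. Under assumptions 1 and 2:*

*(a) If $\Phi\ne0$, then for almost every choice of $N$ maturity dates the bonds admit a non-stochastic basis if and only if $N\ge k(k+3)/2$. The loadings of the basis span $\mathbb R^k$.*

*(b) If $q=0$ and $Q\ne0$, no set of bonds admits a basis.*

*(c) If $k=1$, a non-constant quadratic rate has a basis if and only if $q\ne0$.*

Proof.

By (8), the derivatives at zero are polynomials in $(A,Q,q)$. Take $A=-\operatorname{diag}(3,3^2,\dots,3^k)$, and let every entry of $Q$ and $q$ equal $\epsilon$. Up to $O(\epsilon^2)$, the $l$th derivatives of $\Gamma_{ij}$ and $\gamma_i$ at zero are $-\epsilon(-3^i-3^j)^{l-1}$ and $-\epsilon(-3^i)^{l-1}$. The numbers $3^i$ and $3^i+3^j$, $i\le j$, are distinct. The coefficient of $\epsilon^{n_*}$ in $\Phi$ is therefore, up to sign, a non-zero Vandermonde determinant.

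If $\Phi\ne0$, then $n=n_*$, $g=k(k+1)/2$ and $e=k$, and (a) follows from Theorem 3. If $q=0$, then $\gamma\equiv0$ and $n=g$, which gives (b). For $k=1$ we have $\Phi=\pm AQq$. The only case of (c) not yet covered is $Q=0$, $q\neq0$, where $n=e=1$ and $g=0$.

QED.

Part (a) supplies the basis of bonds that Theorem 3 of [18] takes as given. Part (b) shows that it cannot be taken for granted, since it fails when the interest rate is smallest at the long run mean.

## 4 Conclusion

We have found the range of the non-stochastic basis transformation for bonds over a mean reverting Gaussian state with constant coefficients and non-singular covariance. Among continuous interest rates whose negative part grows at most linearly, it exists only for quadratic ones, and among these it exists exactly under a rank condition that holds generically. The quadratic model is also the only one in this class with a separable term structure.

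We have not treated time-dependent coefficients, singular covariance, or states without mean reversion. We also do not know whether a portfolio with constant loading at a single date is enough to force a quadratic rate.

## A Linear Problem for Complex Maturities and States

Assumptions 1 and 2 remain in force.

**Theorem 5 (Complex Maturities)** *After a suitable constant is added to $r$, there is $\alpha\in(0,1/10]$ such that the following hold, with $\Sigma=\{\tau\ne0:|\operatorname{Im}\tau|\le\alpha\operatorname{Re}\tau\}$.*

*(a) The map $\tau\mapsto B(\tau,\cdot)$ extends holomorphically to a neighborhood of $\Sigma$, with values in $W^{2,p}_{\rm loc}$ for every $p<\infty$, and solves (1). It is continuous on $[0,\infty)\times\mathbb R^k$, and $u(\tau,y)/\tau\to-r(y)$ as $\tau\downarrow0$.*

*(b) For each $t_0>0$ there is $C$ such that $|B(\tau,y)|\le e^{C(1+|y|^2)}$, both for $\tau\ge0$ and for $\tau\in t_0+\Sigma$ with $|\operatorname{Im}\tau|\le1$.*

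*(c) For each $y$, $B(\tau,y)\to\varphi(y)>0$ as $\operatorname{Re}\tau\to\infty$, uniformly for $|\operatorname{Im}\tau|\le1$.*

Proof.

Let $\mu=N(0,V)$ be the stationary law, so that $AV+VA'=-2I$. On $L^2(\mu)$, the negative of the operator in (1) is associated with the form
$$\int(-VA'\nabla f)'\,\overline{\nabla h}\,d\mu+\int rf\bar h\,d\mu$$
on $H^1(\mu)\cap L^2(r^+\mu)$. The symmetric part of $-VA'$ is $I$. The Gaussian inequality $\||y|f\|_{L^2(\mu)}\le C\|f\|_{H^1(\mu)}$ shows that $r^-$ has relative form bound zero. So the form is closed and sectorial, and it generates a semigroup $T(\tau)$ that is holomorphic in a sector [14, Chapters VI and IX]. We take $\Sigma$ strictly inside this sector.

The semigroup is compact, because $H^1(\mu)$ is compactly embedded in $L^2(\mu)$. For real $\tau$ it is given by the Feynman–Kac formula, so it is positive and irreducible. For a compact, positive, irreducible semigroup there is a real $\lambda$ such that $e^{\lambda t}T(t)$ converges in norm to a strictly positive projection of rank one [15, Chapters C-III and C-IV]. We add a constant to $r$ so that $\lambda=0$.

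For $\tau>t_0$ the Markov property gives
$$B(\tau,y)=E_y\Big[e^{-\int_0^{t_0}r(Y_s)ds}\,\big(T(\tau-t_0)1\big)(Y_{t_0})\Big],$$
and we use this formula to define $B$ for complex $\tau$. The covariance of $Y_{t_0}$ is strictly less than $V$, so its density with respect to $\mu$ is at most $e^{C(1+|y|^2)}$. Over horizons up to $t_0$, the second moment of the discount factor is at most $e^{C(1+|y|)}$. By the Cauchy–Schwarz inequality, the right side is a linear functional of $T(\tau-t_0)1\in L^2(\mu)$ with norm at most $e^{C(1+|y|^2)}$.

Writing $\tau-t_0$ as a bounded element of $\Sigma$ plus a non-negative real number gives (b) and (c). The formula also gives holomorphy with values in $L^\infty_{\rm loc}$, and interior elliptic estimates for (1) improve this to $W^{2,p}_{\rm loc}$.

Continuity for real $\tau$ follows by dominated convergence. The limit of $u/\tau$ follows from the continuity of $r$ and the second moment bound, since $Y$ leaves a fixed ball about $y$ before time $\tau$ with probability $O(e^{-c/\tau})$.

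QED.

**Theorem 6 (Complex States)** *Let $\Omega$ be a half strip, and suppose $r$ extends holomorphically to $D_H$.*

*(a) $B$ extends holomorphically to $\Omega\times D_H$, and $B(\cdot,z)\not\equiv0$ for each $z\in D_H$.*

*(b) Suppose $d^{3/2}|r|$ is bounded. Then, as $z$ tends to any point of $\partial D_H$, $B(\cdot,z)$ converges locally uniformly on $\Omega$ to a function that is not identically zero.*

*(c) Suppose $d^2|r|\le K$ on $D_H$, where $K\ge R^4$. Then $\log|B(\tau,z)|\le C\sqrt K\log(R/d(z))$ on $\Omega\times D_H$, with $C$ independent of $R$, $H$ and $K$.*

Proof.

*A kernel estimate.* Put $G_\zeta(z)=e^{-\zeta}(4\pi\zeta)^{-k/2}e^{-z'z/4\zeta}$, and let $s=\operatorname{Re}\zeta>0$ and $|\operatorname{Im}\zeta|\le s/10$. Let $f$ be bounded and measurable on $\mathbb R^k$, and suppose its restriction to $D_H\cap\mathbb R^k$ extends holomorphically to $D_H$. We claim that for $z\in D_H$ and $j=0,1$,
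$$|\nabla^jG_\zeta*f(z)|\le Ce^{-s}s^{-j/2}\Big(\sup_{\mathbb R^k}|f|+\sup_{d(w)\ge d(z)+\sqrt s}|f(w)|\Big). \tag{9}$$
The convolution is over $\mathbb R^k$, an empty supremum is zero, and $C$ depends only on $k$.

This is clear for real $z$. For $z=x+i\eta$ with $\eta\ne0$, we use the contour
$$w(\xi)=\xi+i\frac{\eta}{|\eta|}\Big(|\eta|-\sqrt s-\frac{|\xi-x|}2\Big)^+ .$$
Where $w(\xi)$ is not real we have $|\xi|+|x|\le4R$, so $(|\xi|^2-|x|^2)/8R\le|\xi-x|/2$. Hence $\rho(w(\xi))\le\rho(z)-\sqrt s$ there, and the region between $\mathbb R^k$ and the contour lies in $D_H$. Cauchy's theorem on each line parallel to $\eta$ moves the integral to the contour, with a Jacobian of modulus at most $2$.

Write $z-w(\xi)=a+ib$ with $a,b$ real. Then $a=x-\xi$ and $|b|\le\sqrt s+|a|/2$. Therefore
$$\operatorname{Re}\frac{(a+ib)'(a+ib)}{\zeta}\ge\frac s{|\zeta|^2}\Big(|a|^2-|b|^2-\frac{|a||b|}5\Big)\ge\frac{|a|^2}{3s}-C .$$
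Integration in $\xi$ gives (9).

*An integral equation.* For real $|v|<\epsilon_0$, consider the path
$$\omega(t)=t+iv\min\big(1,(t-t_0)^+/t_0\big),\qquad t\ge0,$$
and put $F(t)=B(\omega(t),\cdot)$. These paths cover $\Omega$, and Theorem 5(b) applies along them. All bounds below are uniform in $v$.

Let $\chi$ be a smooth cutoff with compact support, equal to $1$ near $\overline{D_H}\cap\mathbb R^k$. By (1),
$$(\partial_\tau-\Delta+1)(\chi B)=h_0B+\operatorname{div}(h_1B),$$
where
$$h_1=\chi Ay-2\nabla\chi,\qquad h_0=\chi(1-r)-\Delta\chi-\operatorname{div}h_1 .$$
On $D_H$ these coefficients extend as $h_1=Az$ and $h_0=1-r-\operatorname{tr}A$. With $\zeta=\omega(t)-\omega(t-s)$, Duhamel's formula reads
$$\chi F(t)=G_{\omega(t)}*\chi+\int_0^t\Big[G_\zeta*\big(h_0F(t-s)\big)+\nabla G_\zeta'*\big(h_1F(t-s)\big)\Big]\dot\omega(t-s)\,ds. \tag{10}$$
Here $\operatorname{Re}\zeta=s$ and $|\operatorname{Im}\zeta|\le s/10$.

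*Proof of (a) and (b).* First suppose $d^{3/2}|r|$ is bounded. We regard the values of $F$ at real points outside $D_H$ as given. Then (10) is a Volterra equation in the space of bounded holomorphic functions on $D_H$. By (9), its free term is bounded and its kernel has norm at most $C(1+s^{-3/4})$. The Neumann series therefore converges on every bounded time interval. Bounded solutions of the same equation on $D_H\cap\mathbb R^k$ are unique, so the sum extends $F$.

For fixed $s>0$ the integrand in (10) is entire in $z$. By dominated convergence, $F(t)$ is continuous on $\overline{D_H}$.

As $t\downarrow0$, the integral in (10) is $O(t^{1/4})$. Also $G_t*\chi\to1$ uniformly on $D_H$. To see this, note that a real point $\xi$ in the support of $1-\chi$ satisfies $|\xi-x|\ge c>0$, and also $|\eta|\le|\xi-x|/2$, since otherwise the computation of $\rho$ above would put $\xi$ in $D_H$. Thus $B(t,\cdot)\to1$ uniformly on $\overline{D_H}$.

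The extension is bounded on $D_H$, locally uniformly in $\tau\in\Omega$, and it is holomorphic in $\tau$ for real $z$. By the theorems of Vitali and Morera it is jointly holomorphic. By Vitali's theorem again, its limits at boundary points are locally uniform in $\tau$.

The values for real $\tau$ do not depend on the half strip, and $t_0$ is arbitrary. So for each $z\in\overline{D_H}$, the function $B(\cdot,z)$ is analytic on $(0,\infty)$ and tends to $1$ at $0$. It cannot vanish identically on $\Omega$. This proves (b). Part (a) follows by applying the above to $D_{H_1}$ for each $H_1<H$, where $r$ is bounded.

*Proof of (c).* Fix $z_0\in D_H$ and put $\epsilon=d(z_0)/3$. We work on $D_{H-2\epsilon}$, with $d_1=d-2\epsilon$. On $\mathbb R^k$ we take $\chi=1$ where $d\ge3\epsilon/2$ and $\chi=0$ where $d\le\epsilon$, with $|\nabla^j\chi|\le C\epsilon^{-j}$ for $j\le2$. Since $\epsilon\le R$ and $K\ge R^4$,
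$$|h_0|+|h_1|\le CK\epsilon^{-2}\quad\text{on }\mathbb R^k,$$
$$|h_0|\le CKd_1^{-2},\qquad|h_1|\le C\sqrt K\,d_1^{-1}\quad\text{on }D_{H-2\epsilon}.$$

For $p\ge1$ and $t_1<\infty$, let $X$ be the supremum of $d_1^p|F(t)|$ over $D_{H-2\epsilon}$ and $t\le t_1$. It is finite by the preceding part. From (9), (10) and Theorem 5(b),
$$|F(t)|\le Ce^{CR^2}K\epsilon^{-2}+CX\int_0^\infty\Big[\frac{K}{(d_1+\sqrt s)^{p+2}}+\frac{\sqrt K}{\sqrt s\,(d_1+\sqrt s)^{p+1}}\Big]ds .$$
The integral equals
$$d_1^{-p}\Big(\frac{2K}{p(p+1)}+\frac{2\sqrt K}p\Big).$$

We take $p=C_1\sqrt K$, with $C_1$ so large that the second term is at most $Xd_1^{-p}/2$. Then $X\le CR^pe^{CR^2}K\epsilon^{-2}$, whatever the value of $t_1$. Since $d_1(z_0)=\epsilon$,
$$|F(t)(z_0)|\le C(R/\epsilon)^pe^{CR^2}K\epsilon^{-2}.$$
We take logarithms and use $R^2\le\sqrt K$ and $R/d(z_0)\ge8$ to obtain (c).

QED.

## B Non-Linear Continuation Problem

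For $0\le s\le1$, let $U_s$ be the union of the closed discs of radius $(2-s)\sigma$ about $\tau_1,\dots,\tau_J$, where $\sigma>0$. Let $\Lambda$ be a finite linear combination of values and derivatives at the $\tau_j$, and let $P\in\mathcal P_m$ with $m\ge2$.

**Theorem 7 (Non-Linear Continuation)** *Let $u$ solve (6) and be holomorphic in $\tau$ near $U_0$.*

*(a) If $u$ is smooth near $U_0\times\{y\in\mathbb R^k:|y-y_0|\le2\}$, then $\Lambda u$ is real analytic near $y_0$.*

*(b) Let $u$ be holomorphic near $U_0\times D_H$, and let $z_0\in\partial D_H$. Suppose $\rho(z_0+z)=H+\operatorname{Re}(\nu'z)+o(|z|)$ with $\nu'\nu\ne0$, and suppose $u(\cdot,z)$ converges uniformly on $U_0$ as $z\to z_0$. Then $\Lambda u$ extends holomorphically to a ball centred at $z_0$.*

Proof.

(a) Let $M_l(s)$ be the largest modulus of a $y$-derivative of $u$ of order $l$ on $U_s\times\{|y-y_0|\le2-s\}$. Put
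$$x_l=\sup_{0<s\le1}s^lM_l(s)/l!<\infty .$$
We use the interior estimate
$$|\nabla f(y)|\le C\big(h^{-1}\sup|f|+h\sup|\Delta f|\big),$$
with suprema over the ball of radius $h$ about $y$. We apply it to a derivative of $u$ of order $l>m$, with $h=\epsilon s/l$ and $\epsilon\le1/2$. Equation (6), Leibniz's rule and Cauchy's estimate in $\tau$ give
$$M_{l+1}(s)\le \frac Ch M_l+Ch\Big[\Big(\frac1h+l\Big)M_l+M_{l+1}+\sum_{i=0}^l\binom li M_{i+1}M_{l-i+1}\Big],$$
where the right side is evaluated at $s-h$.

Now $(s/(s-h))^{l+2}\le C$ and $(i+1)(l-i+1)\le l(l+1)$. Multiplying by $s^{l+1}/(l+1)!$ we obtain
$$x_{l+1}\le \frac C\epsilon x_l+C\epsilon\Big(x_{l+1}+\sum_{i=0}^lx_{i+1}x_{l-i+1}\Big).$$
We fix $\epsilon$ so that $C\epsilon(1+2x_1)\le1/2$. Then
$$x_{l+1}\le C\Big(x_l+\sum_{i=1}^{l-1}x_{i+1}x_{l-i+1}\Big),\qquad l>m .$$

It follows that $\sum_{l\ge1}x_{l+1}\lambda^l$ is majorized by the solution $X(\lambda)$, with $X(0)=0$, of
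$$X=\sum_{l=1}^mx_{l+1}\lambda^l+C(\lambda X+X^2).$$
This solution is analytic at $0$ by the implicit function theorem. Hence $x_l\le C^l$ for $l\ge1$. Since $\Lambda$ is bounded by the supremum over $U_1$, part (a) follows.

(b) Choose an invertible matrix $\Theta$ with $\nu'\Theta\xi=\xi_1$ for $\xi\in\mathbb C^k$. For $0<\epsilon\le1$ put $z=z_0+\epsilon\Theta\xi$ and $v(\tau,\xi)=u(\tau,z)$. Equation (6) becomes
$$\sum_{i,j}c_{ij}\big(\partial_i\partial_jv+\partial_iv\,\partial_jv\big)=\epsilon^2\big(v_\tau+\Lambda v+P(z)\big)-\epsilon(\Theta^{-1}Az)'\nabla v,$$
with constants $c_{ij}$ and $c_{11}=\nu'\nu\ne0$. Solving for $\partial_1^2v$, we find that $W=(v,\nabla v,1,\xi_1,\dots,\xi_1^m)$ satisfies a system
$$\partial_1W=\mathcal LW+\mathcal Q(W,W),$$
where $\mathcal L$ is linear, $\mathcal Q$ is bilinear, and neither involves $\xi_1$ or $\partial_1$.

Let $\|\cdot\|_s$ be the supremum norm over $U_s\times\{|\xi_j|\le2-s,\ j\ge2\}$. By Cauchy's estimate there is $C_0\ge1$, independent of $\epsilon$, such that for $0\le s_1<s\le1$,
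$$\|\mathcal LW\|_s\le\frac{C_0\|W\|_{s_1}}{s-s_1},\qquad\|\mathcal Q(W,\tilde W)\|_s\le C_0\|W\|_s\|\tilde W\|_s .$$

Let $u_0$ be the limit of $u(\cdot,z)$ at $z_0$. Put
$$M=1+\sup_{U_0}|u_0|,\qquad c=C_0(3+M),\qquad a=\frac1{2c}.$$
For small $\epsilon$, the set $\{|\xi_1+a|\le a/2,\ |\xi_j|\le3\text{ for }j\ge2\}$ corresponds to points of $D_H$. On it $v\to u_0$ uniformly as $\epsilon\to0$. By Cauchy's estimate we can therefore fix $\epsilon$ so that $\|W\|_0\le M$ on the hyperplane $\xi_1=-a$.

The Taylor coefficients $W_l$ of $W$ in powers of $\xi_1+a$ satisfy
$$(l+1)W_{l+1}=\mathcal LW_l+\sum_{i=0}^l\mathcal Q(W_i,W_{l-i}).$$
We claim that $\|W_l\|_s\le M(c/s)^l$ for $0<s\le1$. If this holds up to $l$, then with $s_1=ls/(l+1)$,
$$\|W_{l+1}\|_s\le M(c/s)^l\big(3C_0/s+C_0M\big)\le M(c/s)^{l+1}.$$

Taking $s=1$, the Taylor series converges for $\tau\in U_1$ on the polydisc $\{|\xi_1+a|<2a,\ |\xi_j|<1\text{ for }j\ge2\}$, which contains $\xi=0$. The part of this polydisc corresponding to $D_H$ is convex, so the sum agrees with $v$ on all of that part. Applying $\Lambda$ gives the extension.

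QED.
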